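# Counterexamples and a consistency threshold for multivariate initial sequence estimators in Markov chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Initial sequence methods estimate the covariance matrix $\Sigma$ in the central limit theorem (CLT) for a reversible Markov chain. Dai and Jones introduced two multivariate versions, mIS and mISadj, and proved that for square integrable functions neither underestimates $\det\Sigma$ asymptotically. We show that for mISadj this cannot be strengthened to consistency. In every dimension $p\ge2$ and for every $\kappa<1/8$, there is a chain satisfying their assumptions for which all eigenvalues of mISadj almost surely grow faster than $n^\kappa$. Among chains satisfying those assumptions with $\beta$-mixing rate $O(t^{-r})$ and $q\ge2$ moments, mISadj is always consistent in probability if $r(q-2)>q$, and can diverge polynomially if $r(q-2)<q$. We also show that square integrability cannot be replaced by the CLT itself. In dimension one, with all moments below the second finite, both estimators can converge in probability to any prescribed fraction $\theta\in[0,1)$ of $\Sigma$. Batch means is consistent in probability in all of these examples.

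## 1. Introduction

The output of a Markov chain Monte Carlo (MCMC) simulation is usually a vector of sample means. Confidence regions, effective sample sizes and stopping rules for that vector all require an estimate of its asymptotic covariance matrix [21]. For reversible chains, initial sequence estimators are attractive because they have no tuning parameter and come with a guarantee that needs no rate of convergence.

Geyer [13] proposed the univariate method and proved that it is asymptotically conservative. Kosorok [17] gave a multivariate extension. Dai and Jones [7] proposed summing autocovariance matrices until the determinant of the sum stops increasing (mIS). They also proposed an adjusted version (mISadj), which removes the negative eigenvalues of each summand. They proved that both are conservative for the determinant, and described their methods as applicable whenever detailed balance and a CLT hold. Later accounts report the same one-sided guarantees [1, 11] and list consistency as unknown [1, 3, 20]. Other shape-constrained estimators are known to be consistent under geometric ergodicity [3, 20]. We know of no earlier example of a reversible chain satisfying a CLT for which mIS or mISadj is inconsistent.

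To be specific, let $\{X_t\}$ be a stationary, Harris ergodic chain that is reversible with respect to $F$. Let $g$ take values in $\mathbb R^p$, and put $\mu=\mathrm E_Fg$ and $\mu_n=n^{-1}\sum_{t=1}^ng(X_t)$. Suppose that
$$\sqrt n(\mu_n-\mu)\rightsquigarrow\mathcal N_p(0,\Sigma)\tag{1}$$
with $\Sigma$ positive definite. For square integrable $g$, Theorems 2 and 3 of [7] state that both estimators $\widehat\Sigma_n$ satisfy
$$\liminf_{n\to\infty}\det\widehat\Sigma_n\ge\det\Sigma\quad\text{with probability 1}.\tag{2}$$
This leaves two questions.

1. Can the overestimation allowed by (2) occur, and which mixing and moment conditions exclude it?
2. Does (2) follow from detailed balance and (1) alone?

For mISadj, overestimation can occur by a factor polynomial in $n$. Apart from a boundary case, the polynomial mixing rates and moments that exclude it are exactly those in Ibragimov's CLT [15], a theorem that makes no use of reversibility. Growth of this size is impossible for mIS, so the adjustment is responsible for it. The answer to the second question is no: the limiting coverage probability can be zero.

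Section 2 defines the estimators. Section 3 states the results, and Section 4 describes the two counterexamples. The proofs are in the appendices.

## 2. Notation and background

Write $P$ for the transition kernel and
$$\beta_t=\int\sup_B|P^t(x,B)-F(B)|\,F(dx)$$
for the $\beta$-mixing coefficients, which decrease to zero. For square integrable $g$, let
$$\gamma_t=\mathrm{cov}\{g(X_0),g(X_{|t|})\},\qquad \Gamma_i=\gamma_{2i}+\gamma_{2i+1},\qquad \Sigma_m=-\gamma_0+2\sum_{i=0}^m\Gamma_i .$$
By reversibility these matrices are symmetric, and $\Gamma_i\succeq\Gamma_{i+1}\succeq0$ in the positive semidefinite order [7, 13]. The proofs in [7] use the following condition.

**(A)** $\mathrm E_F\|g\|^2<\infty$, and $\sum_{t\in\mathbb Z}\gamma_t$ converges to a positive definite matrix $\Sigma$.

Condition (A) implies (1), by [16].

Let $\gamma_{n,u}=n^{-1}\sum_{t=1}^{n-u}\{g(X_t)-\mu_n\}\{g(X_{t+u})-\mu_n\}^\top$, and let $\Gamma_{n,i}$ be the symmetric part of $\gamma_{n,2i}+\gamma_{n,2i+1}$. For $0\le m\le n/2-1$ put
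$$\Sigma_{n,m}=-\gamma_{n,0}+2\sum_{i=0}^m\Gamma_{n,i}.$$
Let $s_n$ be the first $m$ for which $\Sigma_{n,m}$ is positive definite. Let $t_n\ge s_n$ be the last index up to which $\det\Sigma_{n,m}$, started at $m=s_n$, increases strictly at every step. The mIS and mISadj estimators are
$$\Sigma_{\mathrm{seq},n}=\Sigma_{n,t_n},\qquad \Sigma_{\mathrm{adj},n}=\Sigma_{n,s_n}+2\sum_{i=s_n+1}^{t_n}\Gamma_{n,i}^+,$$
where $A^+$ is $A$ with its negative eigenvalues replaced by zero. The two coincide when $p=1$.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $C$ is a constant that does not depend on $n$. The map $A\mapsto A^+$ is 1-Lipschitz in this norm, since it is a projection onto a convex set.

The unadjusted estimator is never very large.

**Proposition 1.** *Under (A), $\mathrm E\max_m\|\Sigma_{n,m}\|\le C\log n$. In particular, $\|\Sigma_{\mathrm{seq},n}\|=O_P(\log n)$.*

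*Proof.* See Appendix A.

## 3. Main results

### 3.1. A threshold for the adjusted estimator

**Theorem 1.** *Let $p\ge2$. Let $q\ge2$ and $r\ge1$ be real numbers with $r(q-2)<q$, and let*
$$0<\kappa<\frac{q-r(q-2)}{8(r+1)(q-1)}.$$
*There are a reversible Harris ergodic chain on a countable space and an $\mathbb R^p$-valued function $g$ such that (A) holds, $\mathrm E_F\|g\|^q<\infty$, $\beta_t=O(t^{-r})$, and*
$$n^{-\kappa}\lambda_{\min}(\Sigma_{\mathrm{adj},n})\to\infty\quad\text{with probability 1}.$$

*Proof.* See Appendix B.

The choice $r=1$ is admissible for every $q$, and it also covers all rates $r<1$. It gives every exponent below $1/\{8(q-1)\}$. Thus no moment of finite order prevents divergence by itself. Taking $q=2$ shows that no polynomial mixing rate does either.

*Remark 1.* For this chain the estimated effective sample size $n(\det\gamma_{n,0}/\det\Sigma_{\mathrm{adj},n})^{1/p}$ is almost surely $o(n^{1-\kappa})$. Reaching a large target $N$ therefore takes more than $N^{1/(1-\kappa)}$ iterations, although the true effective sample size reaches $N$ in $O(N)$ iterations. For $q=2$ and $r=1$, the exponent can be arbitrarily close to $8/7$.

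The next result shows that the range of $(r,q)$ in Theorem 1 cannot be enlarged, except possibly by its boundary.

**Theorem 2.** *Suppose that the chain is reversible and Harris ergodic and that (A) holds. Suppose also that, for some $q\in(2,\infty)$,*
$$\mathrm E_F\|g\|^q<\infty\quad\text{and}\quad\sum_{t\ge1}\beta_t^{1-2/q}<\infty .$$
*Then $\Sigma_{\mathrm{seq},n}\to\Sigma$ and $\Sigma_{\mathrm{adj},n}\to\Sigma$ in probability. The series converges if $\beta_t=O(t^{-r})$ with $r(q-2)>q$.*

*Proof.* See Appendix C.

### 3.2. A central limit theorem is not enough

**Theorem 3.** *For every $\theta\in[0,1)$ there are a reversible Harris ergodic chain on a countable space and a real-valued function $g$ with the following properties.*

*(i) $\mathrm E_F|g|^s<\infty$ exactly when $s<2$, and (1) holds with $0<\Sigma<\infty$.*

*(ii) $\Sigma_{\mathrm{seq},n}=\Sigma_{\mathrm{adj},n}\to\theta\Sigma$ in probability. Geyer's initial positive sequence estimator has the same limit.*

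*(iii) For every $\alpha\in(0,1)$, the batch means estimator with batch size $\lfloor n^\alpha\rfloor$ converges to $\Sigma$ in probability.*

*Proof.* See Appendix D.

For this chain (2) fails. The interval $\mu_n\pm z(\Sigma_{\mathrm{seq},n}/n)^{1/2}$ has limiting coverage $\Pr\{|\mathcal N(0,1)|\le z\sqrt\theta\}$, which is zero when $\theta=0$.

*Remark 2.* Theorem 3 does not contradict what [7] and [13] prove for square integrable $g$. It shows that square integrability must be added when their results are stated for all reversible chains satisfying a CLT, as in the introduction of [7] and in [1, Theorem 1].

### 3.3. Related estimators

Batch means needs no mixing rate for consistency in probability. The following standard argument applies under (A) whenever the batch size $b$ and the number of batches $n/b$ tend to infinity.

The vector $\sqrt b(\mu_b-\mu)$ converges in distribution and in second moments, so its squared norm is uniformly integrable. Bounded functions of nonadjacent batches have covariance $O(\beta_b)$. Truncation and Chebyshev's inequality therefore give a weak law for the outer products of the normalized batch means. Centering at $\mu_n$ instead of $\mu$ costs $O_P(b/n)$.

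In particular, batch means is consistent for the chain of Theorem 1. As far as consistency in probability is concerned, mISadj needs assumptions beyond (A) and batch means does not.

## 4. Examples

### 4.1. A product of random scan Gibbs samplers

Given $p,q,r,\kappa$ as in Theorem 1, choose $\rho$, $\lambda$ and $\eta>0$ so that, with $\delta=(\lambda-\rho)/4$,
$$\frac{q-2}{2q-2}<\rho<\lambda<\frac1{r+1},\qquad 8\eta<1-2\lambda,\qquad \delta-4\eta>\kappa .\tag{3}$$
This is possible because the upper bound on $\kappa$ equals $\frac14\{\frac1{r+1}-\frac{q-2}{2q-2}\}$. For each *level* $k\ge2$ put
$$x_k=2^k,\quad L_k=x_k^\lambda,\quad \ell_k=x_k^\rho,\quad a_k=x_k^{1/2-\eta},\quad b_k=x_k^{1/2-\lambda+\delta-2\eta}.$$

Level $k$ has three coordinates, which are independent under its stationary law:
$$\xi\sim\mathrm{Bernoulli}(L_k/x_k),\qquad\chi\sim\mathrm{Bernoulli}(\ell_k/L_k),\qquad\sigma\sim\mathrm{Uniform}\{-1,1\}^{p-1}.$$
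One step redraws all three with probability $1/L_k$, redraws only $(\chi,\sigma)$ with probability $1/\ell_k-1/L_k$, and otherwise does nothing. This is a mixture of Gibbs updates, so it is reversible. Call the level *active* when $\xi=1$, and define
$$h^{(k)}=a_k\xi\Big(\frac1{L_k}+\frac\chi{\ell_k}\Big),\qquad Z^{(k)}=b_k\xi\sigma .$$
All inactive states have the same transition probabilities into the active states. We may therefore merge them into a single state and retain a reversible Markov chain.

Now run the levels independently and set
$$g=\sum_{k\ge2}\big(h^{(k)},Z^{(k)}\big)\in\mathbb R\times\mathbb R^{p-1}.$$
Bradley [5] also combines finite reversible chains in this way, to obtain counterexamples to the CLT. In our example the CLT holds.

**Proposition 2.** *On the countable set of configurations with finitely many active levels, this chain is reversible and Harris ergodic. It satisfies (A), $\Sigma_0\succ0$, $\mathrm E_F\|g\|^q<\infty$ and $\beta_t=O(t^{-r})$.*

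*Proof.* See Appendix B.

The idea behind Theorem 1 is as follows. A run of length $n$ contains a few active periods of the levels with $x_k$ close to $n$. During such a period the first coordinate has a low plateau and a few tall spikes, while the other coordinates carry random signs. The plateau keeps the determinant increasing for about $L_k$ lags. Products of a spike with the signs put large entries of varying sign off the diagonal of $\Gamma_{n,i}$. These entries cancel in mIS and affect its determinant only to second order. Taking positive parts destroys the cancellation.

### 4.2. An alternating chain

Fix $c\in(0,2]$. The states are pairs $(k,\sigma)$ with $k\in\{0,10,11,12,\dots\}$ and $\sigma=\pm1$. For $k\ge10$ put $\pi_k=ck^{-3}$ and $A_k=k$. Put $A_0=1$ and $\pi_0=1-\sum_{k\ge10}\pi_k$, so that $\pi_0>0.98$. Let $\zeta=\sum_k\pi_k2^{-k}$.

From $(k,\sigma)$ the chain moves to $(k,-\sigma)$ with probability $1-2^{-k}$. Otherwise it *regenerates*, drawing a level $l$ with probability $\pi_l2^{-l}/\zeta$ and an independent uniform sign. Detailed balance holds for $F(k,\sigma)=\pi_k/2$. All transition probabilities are positive, so the chain is Harris ergodic. Take
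$$g(k,\sigma)=\sigma A_k .$$

Renewal chains with level-dependent holding times are a familiar source of examples [9]. Häggström and Rosenthal [14] showed that a reversible chain can satisfy (1) without a second moment. Brown, Rosenthal and Zhou [6] proved that this always requires cancellation between adjacent observations.

Our weights are chosen so that
$$\Sigma_{n,\lfloor n^\alpha\rfloor}\to\Sigma-c\log(1/\alpha)\quad\text{in probability},\qquad0<\alpha<1 .$$
We will show that the truncation point is $n^{1/2+o_P(1)}$, so the estimators converge to $\Sigma-c\log2$.

### 4.3. Discussion

Both examples are constructed for the purpose. They mark the limits of the theory and do not show that these failures are common in applications. We do not determine what happens on the boundary $r(q-2)=q$, and we do not claim that the growth exponent in Theorem 1 is the largest possible. Under (A) alone, we prove only the logarithmic bound for mIS.

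## Appendices

### A. Preliminary results and proof of Proposition 1

We use the following published results.

**(T1)** (Berbee [2].) Let $H_1,H_2,\dots$ be finite time intervals, each starting at least $w$ steps after the previous one ends. Let $V_j$ be a random vector determined by the chain on $H_j$. On an enlarged probability space there are independent $V_j^*$, distributed as $V_j$, with $\Pr(V_j\ne V_j^*)\le\beta_w$.

**(T2)** (Davydov [8].) For $q>2$ and $t\ge1$, $|\mathrm{cov}\{f(X_0),h(X_t)\}|\le C\beta_t^{1-2/q}\|f\|_q\|h\|_q$.

**(T3)** (Freedman [12], after truncating the increments.) A martingale $M$ started at zero satisfies
$$\Pr\big(|M_N|\ge z,\ \langle M\rangle_N\le v,\ \max|\Delta M|\le y\big)\le2e^{-z^2/(2v+2yz)}.$$

**(T4)** (Bonami [4].) A polynomial $R$ of degree at most two in independent uniform signs satisfies $\Pr(|R|>z\|R\|_2)\le Ce^{-z/C}$, with $C$ universal.

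**(T5)** (McDiarmid [18].) Suppose that changing the $j$th of several independent variables changes $R$ by at most $d_j$. Then $\Pr(|R-\mathrm ER|\ge z)\le2\exp(-2z^2/\sum d_j^2)$.

**(T6)** (Erdős [10].) A sum of $N$ nonzero integers with independent uniform signs takes any given value with probability at most $N^{-1/2}$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. We write $U\prec V$ if, for every $\varepsilon>0$, $\|U\|\le n^\varepsilon V$ w.o.p. All such statements are uniform in the indices involved, so polynomially many of them hold simultaneously.

**Proof of Proposition 1.** Let
$$I_n(\omega)=n^{-1}\Big\|\sum_{t=1}^n\{g(X_t)-\mu_n\}e^{\mathrm it\omega}\Big\|^2 .$$
The matrix $\Sigma_{n,m}$ is the integral of the periodogram matrix against a Dirichlet kernel. Hence
$$\max_m\|\Sigma_{n,m}\|\le\frac1{2\pi}\int_{-\pi}^\pi I_n(\omega)\min\Big(2n,\frac\pi{|\omega|}\Big)\,d\omega .\tag{A.1}$$
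By Parseval's identity, the range $|\omega|>\pi/2$ contributes at most $2\,\mathrm{tr}\,\gamma_{n,0}$. It therefore suffices to bound $\mathrm EI_n(\omega)$ uniformly for $|\omega|\le\pi/2$.

By the spectral theorem, $\mathrm{tr}\,\gamma_t=\int z^{|t|}\mathcal E(dz)$ for a finite measure $\mathcal E$ on $[-1,1]$. Condition (A) gives $\int(1-z)^{-1}\mathcal E(dz)<\infty$. With $\mu$ in place of $\mu_n$, the expectation of $I_n(\omega)$ is the average over $0\le j<n$ of
$$\int\sum_{|t|\le j}z^{|t|}e^{\mathrm it\omega}\,\mathcal E(dz).$$
For $|\omega|\le\pi/2$ the integrand has modulus at most $1+4/|1-ze^{\mathrm i\omega}|\le1+4/(1-z^+)$, which is integrable. Restoring $\mu_n$ at most doubles this bound and adds $2n\mathrm E\|\mu_n-\mu\|^2$. The last term is bounded, by the case $\omega=0$. $\square$

### B. Proofs of Proposition 2 and Theorem 1

We omit the subscript $k$ when only one level is involved.

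#### B.1. Proof of Proposition 2

We have $\sum L_k/x_k<\infty$, and an inactive level becomes active with probability $1/x_k$, which is also summable. So the product law and the product kernel are carried by the stated countable set. All transition probabilities on that set are positive. Reversibility passes to products, and Harris ergodicity follows.

The mean of $h^{(k)}$ is $\bar h_k=2a/x$, and
$$Y^{(k)}:=h^{(k)}-\bar h_k=\frac{2a}L\Big(\xi-\frac Lx\Big)+\frac a\ell\,\xi\Big(\chi-\frac\ell L\Big).\tag{B.1}$$
The two terms in (B.1) and the coordinates of $Z^{(k)}$ are orthogonal eigenfunctions of the level's kernel. The first has eigenvalue $1-1/L$, and the others have eigenvalue $1-1/\ell$. Their variances are at most $4a^2/(Lx)$, $a^2/(\ell x)$ and $b^2L/x$ respectively.

Thus every $\gamma_t$ is diagonal with positive diagonal entries, and $\Sigma_0=\gamma_0+2\gamma_1\succ0$. Level $k$ contributes at most $10a^2/x=10x^{-2\eta}$ to the first diagonal entry of $\Sigma$. It contributes at most $2b^2L\ell/x=2x^{-4\eta-2\delta}$ to each of the others. These bounds are summable in $k$, so (A) holds.

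Put $e_0=(q-1)\rho-q/2+1$, which is positive by (3). The $q$th moments of $a\xi\chi/\ell$, $a\xi/L$ and $b\xi$ are
$$x^{-e_0-q\eta},\qquad x^{-e_0-q\eta-4(q-1)\delta},\qquad x^{-e_0-2q\eta-(3q-4)\delta}.$$
Minkowski's inequality gives $\mathrm E_F\|g\|^q<\infty$.

Finally, couple two copies of the chain, started independently from $F$, by using the same redraws. They can differ at level $k$ and time $t$ only if one of them started active there and no full redraw has occurred. Hence
$$\beta_t\le\sum_k\frac{2L_k}{x_k}\Big(1-\frac1{L_k}\Big)^t\le Ct^{-r}\sum_kx_k^{(r+1)\lambda-1}=O(t^{-r}).\qquad\square$$

#### B.2. Estimates for the sample path

Let $K_n=\{k\ge2:x_k\le n\log^2n\}$, so that $|K_n|=O(\log n)$. The probability that some level with $x_k>N\log^2N$ is active during $[1,2N]$ is at most
$$\sum_{x_k>N\log^2N}\frac{L_k+2N}{x_k}=O(\log^{-2}N).$$
This is summable along powers of two. So almost surely, for all large $n$, no level outside $K_n$ is active during $[1,n]$. We may therefore delete those levels. Set
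$$Y_t=\sum_{k\in K_n}Y_t^{(k)},\qquad Z_t=\sum_{k\in K_n}Z_t^{(k)},\qquad 1\le t\le n .$$
All sequences are taken to be zero outside $[1,n]$, and $Y(H)=\sum_{t\in H}Y_t$. Since $\sum\bar h_k<\infty$,
$$Y_t\ge h_t^{(k)}-C\quad\text{for all }k\in K_n.\tag{B.2}$$

The full redraws of a level cut $[1,n]$ into *tours* $\tau$. Its redraws of either kind cut $[1,n]$ into *blocks* $B$. Given the redraw times, there is one $\xi$ for each tour and one pair $(\chi,\sigma)$ for each block, and all of these are independent. For an active block $B$, write $\sigma_B$ for its sign vector and $b_B$ for the value of $b$ at its level.

Binomial tail bounds give the following for each $k\in K_n$.

- Every tour has $|\tau|\prec L$, and every block has $|B|\prec\ell$.
- An interval of length $w$ meets $\prec1+w/\ell$ blocks.
- Every tour contains $\prec1$ blocks with $\chi=1$.
- There are $\prec n/x$ active tours, and hence $\prec nL/(x\ell)$ active blocks.

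Consequently
$$\sum_{t\in\tau}|Y_t^{(k)}|\prec a,\qquad\sum_th_t^{(k)}+\sum_t|Y_t^{(k)}|\prec\frac{na}x.\tag{B.3}$$

**Lemma 1.** *Fix $k\in K_n$. Suppose that each $c_t$ is determined by the other levels, the redraw times of level $k$, and the tours of level $k$ that precede the one containing $t$. If $\|c\|_2+a_k\|c\|_\infty\prec V$ for a deterministic $V$, then $\sum_tc_tY_t^{(k)}\prec V$.*

*Proof.* Reveal the other levels and the redraw times, and then reveal the tours one at a time. The sums $\sum_{t\in\tau}c_tY_t^{(k)}$ are martingale differences. By (B.3) they are $\prec V$. By (B.1), the conditional variance for the tour $\tau$ is at most
$$\frac{4a^2}{Lx}\Big(\sum_{t\in\tau}c_t\Big)^2+\frac{a^2}{\ell x}\sum_{B\subset\tau}\Big(\sum_{t\in B}c_t\Big)^2\prec\sum_{t\in\tau}c_t^2,$$
where we used the Cauchy–Schwarz inequality and $a^2\le x$. Now apply (T3). $\square$

**Lemma 2.**

*(i) For every interval $H$, $Y^{(k)}(H)\prec|H|^{1/2}+a_k$.*

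*(ii) The maximum of $\sum_HY^{(k)}(H)^2$ over all families of disjoint intervals is $\prec n$. The same is true for $Y$.*

*(iii) $\max_m\|\Sigma_{n,m}\|\prec1$. Centering at the true mean instead of $\mu_n$ changes each $\gamma_{n,u}$ by $\prec1/n$.*

*Proof.* Part (i) is Lemma 1 with $c$ the indicator of $H$.

For (ii), the intervals with $|H|\ge a^2$ contribute $\prec\sum|H|\le n$. The others contribute $\prec a\sum_t|Y_t^{(k)}|\prec na^2/x\le n$. The claim for $Y$ follows because $|K_n|\prec1$.

For (iii), we first show that
$$\sum_{t\in H}(Y_t,Z_t)e^{\mathrm it\omega}\prec\sqrt n\tag{B.4}$$
for all intervals $H$ and all $\omega$. For $Y$ this follows from Lemma 1. For $Z^{(k)}$, condition on everything except the signs and apply (T4), noting that over the active blocks $\sum_Bb^2|B|^2\prec nb^2L\ell/x\le n$. A grid of polynomial size makes (B.4) simultaneous in $\omega$.

It follows that $\sup_\omega I_n(\omega)\prec1$, and (A.1) gives the first claim. Recentering changes $n\gamma_{n,u}$ by three terms, each bounded by $n^{-1}$ times a product of norms of two partial sums. So (B.4) gives the second claim. $\square$

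Let $*$ denote the largest level with $x_*\le n/\log^2n$, and put $m=\lfloor L_*/8\rfloor$. Thus $x_*=n^{1-o(1)}$ and $m=n^{\lambda-o(1)}\le n^\lambda$.

**Lemma 3.** *W.o.p. level $*$ has an active tour that contains an interval $[t_0,t_0+L_*/2]$, with $\chi=1$ throughout $[t_0,t_0+\ell_*/2]$.*

*Proof.* The complete tours that begin after time 1 are independent and identically distributed. W.o.p. the first $\lfloor n/(2L)\rfloor$ of them end before $n$.

Each is active with probability $L/x$. Each block has $\chi=1$ with probability $\ell/L$, and independently ends its tour with probability $\ell/L$. So the tour contains a block with $\chi=1$ with probability $1/(2-\ell/L)\ge1/2$. Let $t_0$ be the start of the first such block. With probability at least $1/4$, there is no redraw in the next $\lfloor\ell/2\rfloor$ steps and no full redraw in the next $\lfloor L/2\rfloor$ steps.

All of these tours therefore fail with probability at most $\exp\{-n/(Cx_*)\}\le\exp(-C^{-1}\log^2n)$. $\square$

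Call the first such tour *good*. Its choice does not depend on the signs. Partition
$$\Sigma_{n,i}=\begin{pmatrix}y_i&w_i^\top\\w_i&M_i\end{pmatrix}$$
with $y_i$ a scalar, and put $v_i=w_i-w_{i-1}$.

**Lemma 4.** *For every $\varepsilon>0$, the following hold w.o.p. for all $1\le i\le m$ and all unit vectors $e\in\mathbb R^{p-1}$.*

*(a) $y_i-y_{i-1}\ge n^{-\lambda-2\eta-\varepsilon}$.*

*(b) $M_i-M_{i-1}\succeq-n^{-\lambda-4\eta+\varepsilon}I$.*

*(c) $\|v_i\|\le n^{-\lambda+\delta-2\eta+\varepsilon}$ and $\|w_{i-1}\|+\|w_i\|\le n^{-\delta-2\eta+\varepsilon}$.*

*(d) $\sum_{j=1}^m|e^\top v_j|\ge n^{\delta-3\eta-\varepsilon}$.*

*Proof.* We may assume that $\varepsilon$ is small. By Lemma 2(iii) we may also center at the true mean. This changes each increment by $\prec n^{-1}$ and each sum over $i\le m$ by $\prec n^{\lambda-1}$, which is negligible in every claim. Let $2\le u\le2m+1$.

(a) Write $\sum_tY_tY_{t+u}=\sum_{j,k}R_{jk}$, where $R_{jk}=\sum_tY_t^{(j)}Y_{t+u}^{(k)}$.

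Suppose first that $x_jx_k<n$ and $j\ne k$. Take $c_t=Y_{t-u}^{(j)}$. Then $\|c\|_2\prec\sqrt n$ by Lemma 2(ii), and $a_k\|c\|_\infty\le2a_ja_k\le2\sqrt n$. Lemma 1 gives $R_{jk}\prec\sqrt n$.

Next suppose that $j=k$ and $x_k^2<n$. Since $x\ge2L$, the sequence $Y^{(k)}$ is nonnegative on active tours and is a negative constant on inactive ones. So products of two terms from the same tour are nonnegative. The remaining products sum to $\prec\sqrt n$. To see this, apply Lemma 1 as before, with $c_t=Y_{t-u}^{(k)}$ when $t-u$ lies in an earlier tour than $t$ and $c_t=0$ otherwise.

Finally suppose that $x_jx_k\ge n$. Then
$$R_{jk}\ge\sum_th_t^{(j)}h_{t+u}^{(k)}-\bar h_j\sum_th_t^{(k)}-\bar h_k\sum_th_t^{(j)}.$$
By (B.3), the subtracted terms are $\prec na_ja_k/(x_jx_k)\le\sqrt n$. The first sum is nonnegative. For $j=k=*$, the good tour makes it at least $(a_*/L_*)^2L_*/5$.

Adding the three cases, w.o.p.
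$$\sum_tY_tY_{t+u}\ge\frac{a_*^2}{5L_*}-n^{1/2+\varepsilon}.$$
Here $a_*^2/L_*=n^{1-\lambda-2\eta-o(1)}$, and $1-\lambda-2\eta>1/2$ by (3). This proves (a).

(b) Summing over the active blocks of all levels,
$$\sum_tZ_tZ_{t+u}^\top=\sum_{B,B'}b_Bb_{B'}\,|(B+u)\cap B'|\,\sigma_B\sigma_{B'}^\top .$$
The terms with $B=B'$ are positive semidefinite. Given everything except the signs, each entry of the remainder is a centered quadratic polynomial in the signs. Its variance is at most
$$\sum_{B,B'}(b_B^4+b_{B'}^4)\,|(B+u)\cap B'|^2\le2|K_n|\sum_Bb_B^4|B|^2,$$
because blocks of the same level are disjoint. Moreover,
$$\sum_Bb_B^4|B|^2\prec n\sum_{k\in K_n}\frac{b_k^4L_k\ell_k}{x_k}=n\sum_{k\in K_n}x_k^{1-2\lambda-8\eta}\prec n^{2-2\lambda-8\eta}.$$
Now (T4) gives (b).

(c) We have $\sum_tZ_tY_{t\pm u}=\sum_Bb_BY(B\pm u)\sigma_B$, and $Y$ does not depend on the signs. By Lemma 2(ii), applied to the blocks of each level, every coordinate has conditional variance
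$$\prec n\max_{k\in K_n}b_k^2\prec n^{2-2\lambda+2\delta-4\eta}.$$
The bound on $v_i$ follows from (T4).

For $0\le i\le m$ we have $nw_i=\sum_tZ_tY(H_t)$, where $H_t=[t-2i-1,t+2i+1]$. The intervals $H_t$ split into $4i+3$ families of disjoint intervals, so $\sum_tY(H_t)^2\prec n^{1+\lambda}$. By the Cauchy–Schwarz inequality, each coordinate of $nw_i$ has conditional variance at most
$$|K_n|\max_B\big(b_B^2|B|\big)\sum_tY(H_t)^2\prec n^{1-2\lambda+2\delta-4\eta+\rho}\,n^{1+\lambda}=n^{2-2\delta-4\eta}.$$
Another application of (T4) completes (c).

(d) Fix $e$, and condition on everything except the signs in the good tour. In
$$nv_i=\sum_tZ_t\,(Y_{t-2i}+Y_{t-2i-1}+Y_{t+2i}+Y_{t+2i+1}),$$
let $c_{iB}$ be the coefficient of $\sigma_B$, for $B$ a block of the good tour.

Let $\varepsilon'>0$ be small. For large $n$, the interval $[t_0,t_0+\ell_*/2]+2i$ lies in the good tour, and w.o.p. it meets at most $n^{\varepsilon'}$ blocks. One of these blocks, $B$, contains at least $\ell_*n^{-\varepsilon'}/2$ of its points. At each such point $t$ we have $h_{t-2i}^{(*)}\ge a_*/\ell_*$. By (B.2),
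$$c_{iB}\ge b_*\big(a_*n^{-\varepsilon'}/2-4C|B|\big)\ge a_*b_*n^{-\varepsilon'}/3,$$
since $|B|\prec\ell_*$ and $a_*/\ell_*$ grows as a positive power of $n$.

The variable $e^\top\sigma_B$ is symmetric, and $\mathrm E|e^\top\sigma_B|\ge\max_j|e_j|\ge p^{-1/2}$. So $R=\sum_{i=1}^m|e^\top nv_i|$ has conditional mean at least $ma_*b_*n^{-\varepsilon'}/(3\sqrt p)$.

To bound the fluctuations of $R$, let $H$ be an interval of length at most $L_*$. By (B.2), Lemma 2(i) and $\lambda<1/2-\eta$,
$$\sum_{s\in H}|Y_s|\le Y(H)+2C|H|\prec n^{1/2-\eta}\prec a_* .$$
Changing one $\sigma_B$ therefore changes $R$ by at most
$$2\sqrt p\,b_*\sum_{t\in B}\ \sum_{|s-t|\le2m+1}|Y_s|\prec a_*b_*\ell_* .$$
The good tour has $\prec L_*/\ell_*$ blocks. By (T5), $R$ differs from its conditional mean by $\prec a_*b_*(L_*\ell_*)^{1/2}=a_*b_*L_*x_*^{-2\delta}$. This is negligible compared with the mean when $\varepsilon'<\delta$.

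Since $ma_*b_*=n^{1+\delta-3\eta-o(1)}$, claim (d) holds for each fixed $e$. By (c), a net of polynomial size extends it to all unit vectors. $\square$

#### B.3. Proof of Theorem 1

Fix $\varepsilon>0$ with $\varepsilon<\eta/2$, $\varepsilon<\kappa$ and $\delta-4\eta-3\varepsilon>\kappa$. By the Borel–Cantelli lemma, almost surely for all large $n$, the conclusions of Lemma 4 hold and $\max_i\|\Sigma_{n,i}\|\le n^\varepsilon$. Also $\Sigma_{n,0}\to\Sigma_0\succ0$, so $s_n=0$ for large $n$.

*The determinant increases up to $m$.* Let $Q_i=M_i-w_iw_i^\top/y_i$, so that $\det\Sigma_{n,i}=y_i\det Q_i$. By (a), the $y_i$ increase and are bounded away from zero. By (b) and (c),
$$Q_i-Q_{i-1}\succeq M_i-M_{i-1}-\frac{w_iw_i^\top-w_{i-1}w_{i-1}^\top}{y_{i-1}}\succeq-Cn^{-\lambda-4\eta+2\varepsilon}I .$$
Since $m\le n^\lambda$, summation gives $Q_i\succeq C^{-1}I$ for all $i\le m$. It follows that $Q_i\succeq(1-Cn^{-\lambda-4\eta+2\varepsilon})Q_{i-1}$. Hence
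$$\frac{\det\Sigma_{n,i}}{\det\Sigma_{n,i-1}}\ge\big(1+n^{-\lambda-2\eta-2\varepsilon}\big)\big(1-Cn^{-\lambda-4\eta+2\varepsilon}\big)^{p-1}>1$$
for large $n$. Thus $t_n\ge m$, and $\Sigma_{\mathrm{adj},n}\succeq\sum_{i=1}^m(2\Gamma_{n,i})^+$.

*The positive parts accumulate.* Write $2\Gamma_{n,i}=O_i+\Delta_i$, where
$$O_i=\begin{pmatrix}0&v_i^\top\\v_i&0\end{pmatrix}$$
and $\Delta_i$ is block diagonal. By (a) and (b), $\Delta_i+n^{-\lambda}I\succeq0$. The norm of a positive semidefinite matrix is at most its trace, so
$$\sum_{i=1}^m\|(2\Gamma_{n,i})^+-O_i^+\|\le\sum_{i=1}^m\|\Delta_i\|\le\mathrm{tr}\,\Sigma_{n,m}+2p\le Cn^\varepsilon .$$
The nonzero eigenvalues of $O_i$ are $\pm\|v_i\|$. With the convention $0/0=0$,
$$2O_i^+=O_i+\begin{pmatrix}\|v_i\|&0\\0&v_iv_i^\top/\|v_i\|\end{pmatrix}.$$
The sum $\sum_{i\le m}O_i$ tends to zero, because its off-diagonal block is $w_m-w_0$. For every unit vector $e$, the Cauchy–Schwarz inequality together with (c) and (d) gives
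$$\sum_{i=1}^m\|v_i\|\ \ge\ \sum_{i=1}^m\frac{(e^\top v_i)^2}{\|v_i\|}\ \ge\ \frac{\big(\sum_i|e^\top v_i|\big)^2}{\sum_i\|v_i\|}\ \ge\ n^{\delta-4\eta-3\varepsilon}.$$
Therefore $\lambda_{\min}(\Sigma_{\mathrm{adj},n})\ge\frac12n^{\delta-4\eta-3\varepsilon}-Cn^\varepsilon$. Together with Proposition 2, this proves the theorem. $\square$

### C. Proof of Theorem 2

Assume that $\mu=0$, and extend the stationary chain to negative times. Put $\psi_t=\beta_t^{1-2/q}$.

**Lemma 5.** *For centered real $f,h\in L^q(F)$, $u\ge2$ and $N\le n$,*
$$\mathrm E\Big|\sum_{t=1}^Nf(X_t)h(X_{t+u})\Big|\le C\|f\|_q\|h\|_q\big(\sqrt n+n\psi_{\lfloor u/2\rfloor}\big).$$

*Proof.* Cut $[1,N]$ into consecutive intervals of length $w=\lfloor u/2\rfloor$, the last possibly shorter. Sort them into four classes by their index modulo 4. For the intervals $B,B',\dots$ of one class, the sequence $B,B+u,B',B'+u,\dots$ satisfies the spacing condition in (T1).

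Replace the corresponding vectors of values of $f$ and $h$ by independent copies. By Hölder's inequality, each product changes in $L^1$ by at most $C\psi_w\|f\|_q\|h\|_q$. After the replacement, the sums over different intervals are independent and centered. By (T2), the sum over $B$ has variance
$$\sum_{s,t\in B}\mathrm{cov}\{f(X_s),f(X_t)\}\,\mathrm{cov}\{h(X_s),h(X_t)\}\le C|B|\,\|f\|_q^2\|h\|_q^2 .$$
Adding the four classes gives the result. $\square$

Partial sums of $g$ have second moment $O(n)$, so centering at $\mu_n$ changes $\gamma_{n,u}$ by $O(1/n)$ in $L^1$. Lemma 5 and (T2) then give
$$\mathrm E\|\Gamma_{n,i}\|+\|\Gamma_i\|\le C(n^{-1/2}+\psi_i),\qquad i\ge1.\tag{C.1}$$

The sequence $\psi_t$ is nonincreasing and summable, so $t\psi_t\to0$. We can therefore choose integers $m_n\to\infty$ with $m_n=o(\sqrt n)$ and $\sqrt n\,\psi_{\lfloor m_n/2\rfloor}\to0$. Using the ergodic theorem for bounded $i$ and (C.1) for the rest, we obtain for each fixed $J$
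$$\|\gamma_{n,0}-\gamma_0\|+\sum_{i\le Jm_n}\|\Gamma_{n,i}-\Gamma_i\|\to0\quad\text{in probability}.\tag{C.2}$$

**Lemma 6.** *For fixed $J$, the variables $\sqrt n\,\mathrm{tr}(\Sigma^{-1}\Gamma_{n,jm_n})$, $j=1,\dots,J$, converge jointly to independent $\mathcal N(0,v)$ variables, where $v>0$.*

*Proof.* The statistics are invariant under invertible linear maps of $g$, so assume that $\Sigma=I$. With $u=2jm_n$, the $j$th statistic is
$$n^{-1/2}\sum_{t=1}^n\{g(X_{t-u})+g(X_{t-u-1})\}^\top g(X_t)+o_P(1),$$
because the $O(m_n)$ added terms have total $L^1$ norm $o(\sqrt n)$.

Given $\varepsilon\in(0,1)$, choose a bounded centered $f$ with $\|f-g\|_q\le\varepsilon$. By ergodicity, choose $K$ with $\|P^Kf\|_q\le\varepsilon$. Put $\varphi_t=f(X_t)+f(X_{t-1})$. By Lemma 5, the displayed sum is within $C\varepsilon$ in $L^1$, for large $n$, of
$$n^{-1/2}\sum_{t=1}^n\varphi_{t-u}^\top\{f(X_t)-P^Kf(X_{t-K})\}.\tag{C.3}$$
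Define vectors in $\mathbb R^{pK}$ by
$$U_s=(\varphi_{s+k})_{0\le k<K},\qquad V_s=\big(P^kf(X_s)-P^{k+1}f(X_{s-1})\big)_{0\le k<K}.$$
Telescoping and reindexing show that (C.3) equals $n^{-1/2}\sum_{s=1}^nU_{s-u}^\top V_s+o(1)$. For $u\ge K$, the summands are bounded martingale differences.

For two of the lags $u,u'$, the product $(U_{s-u}^\top V_s)(U_{s-u'}^\top V_s)$ is a bounded function of $O(m_n)$ consecutive states. Since $\sum\beta_t<\infty$, its average over $s$ has variance $O(m_n/n)$. The gaps between the distinct time windows tend to infinity, and $\mathrm EU_0=0$. So its mean tends to zero if $u\ne u'$. If $u=u'$, its mean tends to
$$v_\varepsilon=\mathrm E\{(U_0'^{\top}V_0)^2\},$$
where $U'$ is computed from an independent copy $X'$ of the chain. By the martingale CLT [19], the $J$ variables (C.3) converge to independent $\mathcal N(0,v_\varepsilon)$ variables.

The number $v_\varepsilon$ is also the limiting variance of (C.3) when $\varphi$ is computed from $X'$. By (T2), that version is within $C\varepsilon$ in $L^2$ of the corresponding sum built from $g$. The latter has limiting variance
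$$v=\sum_{t\in\mathbb Z}\mathrm{tr}\{\gamma_t(\gamma_{t-1}+2\gamma_t+\gamma_{t+1})\}=\sum_{t\in\mathbb Z}\|\gamma_t+\gamma_{t+1}\|^2 .$$
This is positive because $\sum_t(\gamma_t+\gamma_{t+1})=2\Sigma\ne0$. Thus $v_\varepsilon\to v$, and letting $\varepsilon\to0$ proves the lemma. $\square$

**Proof of Theorem 2.** Since $\Sigma_m\to\Sigma\succ0$, the ergodic theorem shows that, almost surely for large $n$, $s_n$ exists, is bounded, and satisfies $\Sigma_{s_n}\succeq0$.

At $i=jm_n$, relations (C.1) and (C.2) give
$$\det\Sigma_{n,i}-\det\Sigma_{n,i-1}=2\det\Sigma\;\mathrm{tr}(\Sigma^{-1}\Gamma_{n,i})+o_P(n^{-1/2}).$$
By Lemma 6, $\limsup_n\Pr(t_n\ge Jm_n)\le2^{-J}$. On the event $\{t_n<Jm_n\}$, both estimators equal $\Sigma_{t_n}+o_P(1)$. This follows from (C.2), the Lipschitz property of the positive part, and $\Gamma_i^+=\Gamma_i$. Since $J$ is arbitrary, it remains to prove that $\Sigma_{t_n}\to\Sigma$.

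Suppose that $\Sigma_{i-1}\succeq0$ and $\Gamma_i\ne0$. If $e^\top\Sigma_ie=0$, then $e^\top\Gamma_le=0$ for all $l\ge i$ by monotonicity. This gives $e^\top\Sigma e=0$, so $e=0$. Hence $\Sigma_i\succ0$, and $\det\Sigma_i>\det\Sigma_{i-1}$.

Now fix $M$. The previous paragraph and the ergodic theorem show that, almost surely for large $n$, either $t_n\ge M$ or $\Gamma_{t_n+1}=0$. In the second case $\Sigma_{t_n}=\Sigma$. Letting $M\to\infty$ completes the proof. $\square$

### D. Proof of Theorem 3

Use the chain of Section 4.2, and write $g_t=g(X_t)$.

#### D.1. The central limit theorem

We have $\mathrm E_F|g|^s=\pi_0+c\sum_{k\ge10}k^{s-3}$, which is finite exactly when $s<2$. By symmetry, $\mu=0$.

The tours between regenerations are independent and identically distributed, with mean length $1/\zeta$. At level $k$, the length $T$ is geometric with mean $2^k$, and it is odd with probability $1/(2-2^{-k})$. The sum of $g$ over the tour is $\pm A_k\mathbf 1\{T\text{ odd}\}$, with a uniform sign. The two incomplete tours in $[1,n]$ contribute at most $|g_1|+|g_n|=O_P(1)$. The CLT for randomly indexed sums gives (1) with
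$$\Sigma=\sum_k\frac{\pi_kA_k^2}{2^{k+1}-1}\in(0.98,1].$$
This proves (i).

The ratio $c\log2/\Sigma$ is continuous in $c$. It tends to zero as $c\to0$ and exceeds one at $c=2$. Choose $c$ so that
$$\Sigma-c\log2=\theta\Sigma .$$

#### D.2. The partial sums

Let $\tau_1,\tau_2,\dots$ be the tours intersected with $[1,n]$. Write $T_j$ for their lengths and $\alpha_j$ for the value of $|g|$ on them. Then $g_t=\sum_j\sigma_j\alpha_je_j(t)$, where $e_j$ alternates $+1,-1,\dots$ on $\tau_j$ and vanishes elsewhere. We set $g_t=0$ outside $[1,n]$. Given the levels and the lengths, the $\sigma_j$ are independent uniform signs.

Let $E_n$ be the event that at least $0.9n$ times in $[1,n]$ are at level 0, and that every level visited has $2^k\le n/\log^2n$. The expected number of new tours violating the second requirement is
$$O\Big(n\sum_{2^k>n/\log^2n}\pi_k2^{-k}\Big)=O(1/\log n).$$
Hence $\Pr(E_n)\to1$. On $E_n$, every $\alpha_j\le\log_2n$. In this appendix, bounds written with $\prec$ are conditional on the levels and lengths, uniformly on $E_n$.

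Put
$$G(i)=\sum_tg_t(g_{t+2i}+g_{t+2i+1}),\qquad D_n(m)=\frac1n\sum_j\alpha_j^2\Big[\mathbf 1\{T_j\text{ odd}\}-2\big(\lceil T_j/2\rceil-m-1\big)^+\Big].$$
The function $D_n$ is nondecreasing.

**Lemma 7.** *For $i\ge1$ and $m\ge0$,*
$$n\Gamma_{n,i}-G(i)\prec1,\qquad G(i)-\sum_j\alpha_j^2\mathbf 1\{T_j>2i\}\prec\sqrt n,\qquad\Sigma_{n,m}-D_n(m)\prec\sqrt{(m+1)/n}.$$

*Proof.* In the sum of $g_t$ over an interval, the coefficient of $\sigma_j$ is at most $\alpha_j$ in absolute value. So all such sums are $\prec\sqrt n$, by (T4). Centering at zero instead of $\mu_n$ therefore changes each $\gamma_{n,u}$ by $\prec1/n$. This proves the first bound.

Products within $\tau_j$ contribute $\alpha_j^2\{(T_j-2i)^+-(T_j-2i-1)^+\}=\alpha_j^2\mathbf 1\{T_j>2i\}$ to $G(i)$. The function $e_l(s)+e_l(s+1)$ is nonzero at only two points. So, for each $l$, the coefficients of $\sigma_j\sigma_l$ with $j<l$ have absolute sum at most $2\log_2^2n$. Now (T4) gives the second bound.

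Consider $\sum_{|s-t|\le2m+1}g_sg_t$. Products within $\tau_j$ contribute $\alpha_j^2\{-T_j+2\min(m+1,\lceil T_j/2\rceil)\}$, and these add up to $nD_n(m)$. For $j<l$, the coefficient of $\sigma_j\sigma_l$ is $2\alpha_j\alpha_lc_{jl}$, where
$$c_{jl}=\sum_se_j(s)\sum_{t\le s+2m+1}e_l(t).$$
At most $n(2m+1)$ of these coefficients are nonzero.

Let $o_{jl}=|(\tau_j+2m+1)\cap\tau_l|$. The times $s$ for which $s+2m+1$ lies beyond $\tau_l$ contribute at most one to $|c_{jl}|$, by alternation. Hence $|c_{jl}|\le1+o_{jl}$. Since $o_{jl}\le2m+1$ and $\sum o_{jl}\le n$, we get $\sum c_{jl}^2\le4n(2m+1)$. The third bound follows from (T4). $\square$

**Lemma 8.** *For $\alpha\in(0,1)$, $D_n(\lfloor n^\alpha\rfloor)\to\Sigma-c\log(1/\alpha)$ in probability.*

*Proof.* By stationarity, the levels and lengths of the first and last pieces are tight, so these pieces can be ignored. The number of complete tours is $\zeta n\{1+o(1)\}$. By the law of large numbers, the terms $\alpha_j^2\mathbf 1\{T_j\text{ odd}\}$ contribute $\Sigma$ in the limit.

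Let $m=\lfloor n^\alpha\rfloor$. For a tour of level $k$ and length $T$, put
$$R=2A_k^2\big(\lceil T/2\rceil-m-1\big)^+\,\mathbf 1\{2^k\le n/\log^2n\}.$$
The indicator has no effect on $E_n$. Since the geometric distribution is memoryless,
$$\zeta\,\mathrm ER=\sum_{\substack{k\ge10\\2^k\le n/\log^2n}}\frac ck\,(1-2^{-k})^{2m+2}\{1+O(2^{-k})\}\to c\log(1/\alpha).$$
Indeed, for any $\varepsilon>0$, the factor $(1-2^{-k})^{2m+2}$ is superpolynomially small when $2^k\le n^{\alpha-\varepsilon}$, and it tends to one uniformly when $2^k\ge n^{\alpha+\varepsilon}$.

Also $\mathrm ER^2\le C\sum_{2^k\le n/\log^2n}k2^k=O(n/\log n)$. Apply Chebyshev's inequality to the first $\lfloor(1\pm\varepsilon)\zeta n\rfloor$ tours. Since $R\ge0$, these two sums enclose the actual sum with probability tending to one. Letting $\varepsilon\to0$ proves the lemma. $\square$

#### D.3. The truncation point

Fix $\varepsilon\in(0,1/4)$, and put $M_-=\lfloor n^{1/2-\varepsilon}\rfloor$ and $M=\lfloor n^{1/2+\varepsilon}\rfloor$. By Lemmas 7 and 8 and the monotonicity of $D_n$, both $\Sigma_{n,M}$ and $\Sigma_{n,2M}$ converge in probability to
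$$\Sigma+c\log(1/2+\varepsilon)>\theta\Sigma\ge0 .$$
So, with probability tending to one, $s_n$ exists and $s_n\le M$. We show that also $M_-\le t_n<2M$ with probability tending to one.

*Lower bound.* Considering a level with $2^k$ of order $t$ shows that $\Pr(T>t)\ge1/(Ct\log^3t)$ for large $t$. So, with probability tending to one, at least $n^{1/2+\varepsilon/2}$ tours are longer than $2M_-$. By Lemma 7, $\Gamma_{n,i}>0$ for all $1\le i\le M_-$. Hence $t_n\ge M_-$.

*Upper bound.* We claim that, on $E_n$ and for $M<i\le2M$,
$$\Pr\big(|G(i)|\le3n/M\mid\text{levels and lengths}\big)\le Cn^{-\varepsilon}.\tag{D.1}$$

For large $n$, there are at least $0.7n$ times $t$ such that $t$ and $t+2i$ both lie in $[1,n]$ and are at level 0. Each time at level 0 is a whole tour, so it has its own independent sign. Choose greedily a set $S$ of at least $n/20$ such times, no two of which differ by $1$, $2i$, $2i+1$, $4i$ or $4i+1$. Then
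$$G(i)=\sum_{t\in S}g_td_t+G',\qquad d_t=g_{t+2i}+g_{t+2i+1}+g_{t-2i}+g_{t-2i-1},$$
where the integers $d_t$ and $G'$ do not depend on $\{g_t:t\in S\}$.

For $t\in S$, the sign $g_{t+2i}$ occurs in $d_t$ and in no other $d_{t'}$ with $t'\in S$. Given all signs other than $\{g_{t+2i}:t\in S\}$, the $d_t$ are therefore independent, and each is nonzero with probability at least $1/2$. So w.o.p. at least $n/50$ of them are nonzero. By (T6), $G(i)$ takes any given integer value with probability $O(n^{-1/2})$. This proves (D.1).

Suppose that $s_n\le M$ and $t_n\ge2M$. Then the numbers $\Gamma_{n,i}$, $M<i\le2M$, are all positive. Their sum is $(\Sigma_{n,2M}-\Sigma_{n,M})/2$, which is at most one with probability tending to one. In that case at least half of them are at most $2/M$. By Lemma 7, at least half of the $G(i)$ then satisfy $|G(i)|\le3n/M$. By (D.1) and Markov's inequality, this has probability tending to zero.

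*Proof of (ii).* By Lemma 7 and the monotonicity of $D_n$,
$$D_n(M_-)-o_P(1)\le\Sigma_{n,t_n}\le D_n(2M)+o_P(1).$$
The two sides converge to $\Sigma+c\log(1/2\mp\varepsilon)$. Letting $\varepsilon\to0$ gives the limit $\Sigma-c\log2=\theta\Sigma$.

Geyer's estimator is $\Sigma_{n,t}$, where $t$ is the largest index such that $\Gamma_{n,1},\dots,\Gamma_{n,t}$ are all positive. Both bounds apply to this $t$ as well.

*Proof of (iii).* Let $b=\lfloor n^\alpha\rfloor$. Discard the incomplete last batch, and expand the sum of the squared batch sums in the signs.

The diagonal terms differ from $\sum_j\alpha_j^2\mathbf 1\{T_j\text{ odd}\}=n\Sigma+o_P(n)$ only through tours cut by a batch boundary. On $E_n$, the difference is $O\{(n/b)\log^2n\}=o(n)$.

Two different tours share at most one batch, and at most $nb$ pairs share one. So the off-diagonal terms have conditional variance $O(nb\log^4n)=o(n^2)$. Finally, centering at the sample mean changes the estimator by $O_P(b/n)$. $\square$
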